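# Tempering Is Optimal: The Retain–Forget Frontier of Classifier-Guided Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temper-Then-Tilt (T3) unlearning flattens a generative model with a temperature $T$ and reweights it with a classifier of excess risk $\delta$. We determine how far its guarantees can be improved. Suppose the forget density has peak at most $M$, the retain density has entropy at least $-h$ on the unit cube, and their supports are disjoint. For fixed $h$ and small $\delta$, the least worst-case Forget Error compatible with Retain Error $\varepsilon\le h$ is of order
$$M^{1-\varepsilon/h}\,\frac{\delta}{\ln(1/\delta)}.$$
The lower bound holds for every procedure, and T3 with a sharpened classifier attains it. We also find the optimal order when the supports overlap. Near any retain density of finite entropy we obtain the sharp constant, and we show that every procedure attaining it must asymptotically temper that density. Finally, the token-wise rule used for language models does not inherit these guarantees: it can incur Forget Error $\Omega(M\delta^{1/T})$ where the sequence-level rule incurs $O(M^{1/T}\delta)$. A rejection sampler restores the optimal rate.

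## 1 Introduction

A generative model trained on both wanted and unwanted data can be viewed as a mixture $p=(1-\gamma)p_r+\gamma p_f$ of a retain density and a forget density. Unlearning then means recovering $p_r$. Classifier guidance does this by multiplying $p$ by a classifier $\hat f$ that estimates the posterior probability of the retain class.

Block, Mohri, Mokhtari and Shakkottai [BMMS26] evaluate an output $q$ by its *Retain Error* $\mathrm{KL}(p_r\|q)$ and its *Forget Error* $\int p_f|p_r-q|$. They show that plain guidance can have Forget Error $\Omega(M\delta)$, where $M=\|p_f\|_\infty$ and $\delta$ is the classifier's excess risk. Their remedy is the T3 estimator $q\propto p^{1/T}\hat f$. For disjoint supports they bound its Forget Error by $O(M^{1/T}\delta^{1/(2k)})$ with $k\ge T$. The hidden constant and the accompanying Retain Error bias depend on the entropy of $p_r$.

Their lower bound concerns only the untempered estimator. It leaves open whether, under the same entropy control, some other procedure could avoid both the bias and the polynomial dependence on $M$.

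**Contributions.** We show that no procedure can, and we identify the optimal tradeoff.

We first show that tempering does not slow the rate in $\delta$ (Theorem 3.1). We then prove a lower bound for all procedures, including those that receive labelled samples (Theorem 3.2). Each unit of Retain Error lowers the exponent of $M$ by exactly $1/h$. T3 achieves this exchange rate, and sharpening its classifier removes the remaining logarithmic factor. Theorem 3.3 gives matching bounds for overlapping supports.

Theorem 3.4 is local. Near an arbitrary retain density, it gives the best constant in a guarantee of the form $M^{1/T}\delta/\ln(1/\delta)$, and shows that only the tempered shape attains it.

Theorem 4.1 shows that the token-wise implementation of T3 can lose the entire gain in $M$. The table summarizes the Forget Error rates for fixed $\gamma$, $h$ and $T$, large $M$, and small $\delta$.

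| Setting | [BMMS26] | This paper |
|---|---|---|
| Disjoint supports, T3 | $O(M^{1/T}\delta^{1/(2T)})$ | $O(M^{1/T}\delta)$ |
| Disjoint supports, best procedure with Retain Error $\varepsilon$ | no general lower bound | $\Theta(M^{1-\varepsilon/h}\delta/\ln(1/\delta))$ |
| Unrestricted overlap, best procedure | $O(M\sqrt\delta)$ | $\Theta(M\sqrt{\delta/\ln M})$ |
| Disjoint supports, token-wise T3 | not analyzed | $\Omega(M\delta^{1/T})$ |

### 1.1 Related Work

The model, the two errors and the tempered estimator are due to [BMMS26]. Classifier sharpening is standard in guidance [DN21]. Dine and Furon [DF26] bound the KL error of output corrections, including T3, and suggest that rescaling the tilt could replace tempering. Our results give the two operations different roles: tempering gains a power of $M$, and sharpening gains a logarithm of $1/\delta$.

Removal–preservation frontiers appear in distributional unlearning [AGK25, PK26], where the aim is to move away from one distribution while staying near another. Cheng, Shomorony and Zhao [CSZ26] derive retain and forget lower bounds in regression from datasets that the unlearner cannot distinguish. Our lower bounds also use indistinguishable instances, but those works do not address the dependence on classifier risk or peak density.

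Hiding labels in unsampled cells is a classical device [EHKV89]. A related tension between fitting a distribution and avoiding invalid outputs is studied in [HKKT18, KV24].

Tempering has known characterizations as an entropy-constrained projection; see [ML26] and [BMMS26, Appendix B]. Ours derives it from worst-case leakage. The difference between token-wise and sequence-level temperature is discussed in [SSE23, ML26]. Rejection based on likelihood ratios is used for copyright protection in [VKB23].

**Notation.** We write $H(p)=-\int p\ln p$, and
$$\rho=\frac{\gamma}{1-\gamma},\qquad \bar\delta=\frac{\delta}{1-\gamma},\qquad K=\rho M,\qquad \alpha=\frac1T .$$
Finite entropy means $\int p|\ln p|<\infty$.

## 2 Setting and Method

### 2.1 Probabilistic Formulation

Fix $\gamma\in(0,1)$. A labelled sample $(Z,S)$ has $S\sim\mathrm{Bernoulli}(1-\gamma)$, with $Z\sim p_r$ if $S=1$ and $Z\sim p_f$ otherwise. Let $L$ be the cross-entropy risk, which is minimized by $f^*=(1-\gamma)p_r/p$.

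An *instance* is a triple $(p_r,p_f,\hat f)$, where $\hat f$ takes values in $[0,1]$. Its excess risk is $L(\hat f)-L(f^*)$. It is *separated* if $p_rp_f=0$ almost everywhere. A *procedure* is any map, possibly randomized, from the *input* $(p,\hat f)$ to a density $q$. It may know all the numerical parameters of the problem.

### 2.2 The Sharpened T3 Procedure

For $T\ge1$ and $w\ge1$, define
$$q_{T,w}\propto p^{1/T}\hat f^{\,w}.$$
The case $w=1$ is T3. The gain from sharpening is measured by
$$c_w=\sup_{0<f<1}\frac{f^w}{\ln\frac1{1-f}} .$$
Lemma A.2 shows that $c_w\le\min\{1,2/\ln w\}$.

## 3 Theoretical Guarantees

### 3.1 Unlearning Metrics

The Retain and Forget Errors are
$$\mathcal E_r(q)=\mathrm{KL}(p_r\|q),\qquad \mathcal E_f(q)=\int p_f\,|p_r-q| .$$

### 3.2 Minimax Analysis Framework

Consider all instances on $[0,1]^d$ that satisfy
$$L(\hat f)-L(f^*)\le\delta,\qquad \|p_f\|_\infty\le M,\qquad H(p_r)\ge-h,\qquad \int p_rp_f\le sM .$$
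The parameter $s$ measures overlap. For $s=0$ these are separated instances on which the bound of [BMMS26, Theorem 3.7] holds uniformly.

Let $\mathcal E_f^\star(\varepsilon,s)$ be the infimum of the worst-case expected Forget Error, over procedures whose expected Retain Error is at most $\varepsilon$ on every such instance. Put
$$m_0=\frac h{\ln K},\qquad m=\min\{\varepsilon,m_0\},\qquad \Lambda=\ln\frac m{\bar\delta},\qquad \Psi=K^{1-\varepsilon/h}\,\frac{\delta}{\gamma\Lambda}.$$
Theorems 3.2 and 3.3 assume
$$0<\delta\le\gamma\le\tfrac12,\qquad K\ge3,\qquad \tfrac2K\le m_0\le1,\qquad 0<\varepsilon\le h,\qquad \Lambda\ge1. \tag{1}$$
For fixed $\gamma\le1/2$ and $0<\varepsilon\le h$, these conditions hold once $M$ is large and $\delta\ln M$ is small. As $\delta\to0$, we have $\Lambda\sim\ln(1/\delta)$.

### 3.3 Unlearning Guarantees: The Sharpened Estimator

**Theorem 3.1.** *Consider a separated instance on $\mathbb R^d$ with excess risk at most $\delta$, $\|p_f\|_\infty\le M$, finite $H(p_r)$, and $\int p^{1/T}<\infty$. Then $q=q_{T,w}$ satisfies*
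$$e^{\mathcal E_r(q)}\,\mathcal E_f(q)\le c_w\,K^{1/T}\,\frac\delta\gamma\,\exp\Big(w\bar\delta-\big(1-\tfrac1T\big)H(p_r)\Big).$$
*If the domain is $[0,1]^d$, then also*
$$\mathcal E_r(q)\le w\bar\delta-\big(1-\tfrac1T\big)H(p_r).$$

Since $\mathcal E_r\ge0$, the Forget Error of T3 is linear in $\delta$ at every temperature. For separated instances, the slower rate $\delta^{1/(2k)}$ is therefore not a cost of tempering. We next show that the entropy bias is a cost that every procedure must pay.

### 3.4 Unlearning Limits: Arbitrary Procedures

**Theorem 3.2.** *Under (1),*
$$\frac{\Psi}{201}\ \le\ \mathcal E_f^\star(\varepsilon,0)\ \le\ 2e^{1+\varepsilon}\,\Psi .$$
*The upper bound is attained by $q_{T,w}$ with $w=m/\bar\delta$ and $1/T=1-(\varepsilon-m)/h$.*

*For every $n$, the lower bound remains valid for procedures that also receive $n$ independent labelled samples and a class $\mathcal F\ni f^*$ with $\ln|\mathcal F|\le3\Lambda+3n\bar\delta\ln K$.*

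For $\varepsilon\le1$, the two bounds differ by an absolute constant. The optimal procedure spends up to $h/\ln K$ of its Retain Error budget on sharpening and the rest on tempering. Plain T3 with $1/T=1-(\varepsilon-\bar\delta)/h$ has Forget Error at most $e^{1+\varepsilon}\Lambda\Psi$, by Theorem 3.1, so it is optimal up to a logarithm.

The lower bound comes from retain modes that resemble forget modes. The entropy constraint allows retain mass $h/\ln K$ at the height of the forget peak. Lowering those modes by a factor $R$ costs about $(h/\ln K)\ln R$, so the budget permits only $R\approx K^{\varepsilon/h}$. A classifier with excess risk $\delta$ can conceal forget mass of order $\delta/\Lambda$ among them.

In the construction, $p_f$ is uniform on its support and $\hat f$ is calibrated. The last sentence of the theorem shows that the obstruction persists when the procedure learns its own classifier. For comparison, the progressive mixture rule achieves expected excess risk at most $\ln|\mathcal F|/(n+1)$ for any finite $\mathcal F\ni f^*$ [YB99]. For large $n$, this is $O(\delta\ln K)$ here.

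Overlap adds a second term, which no Retain Error budget can reduce.

**Theorem 3.3.** *Assume (1), $\Lambda\ge6$, and $0<s\le\min\{\rho,m_0\}$. Let*
$$\Psi_s=\Psi+M\min\big\{s,\sqrt{s\bar\delta}\big\}.$$
*Then*
$$\frac{\Psi_s}{209}\ \le\ \mathcal E_f^\star(\varepsilon,s)\ \le\ 50\,e^{\varepsilon}\,\Psi_s .$$
*The upper bound holds for every $s>0$.*

For fixed $\gamma$ and $h$, this range of $s$ covers every possible overlap up to a constant factor. Indeed, the variational formula for KL divergence and the convexity of $t\mapsto M^t$ give
$$\frac{\ln M}{M}\int p_rp_f\le h+\ln\int M^{p_f/M}\le h+\ln2 .$$
With unrestricted overlap, the optimal rate is therefore $\Theta(M\sqrt{\delta/\ln M})$.

Taking instead $h=\ln K$ and $s=\rho$ gives $\Omega(M\sqrt\delta)$ for fixed $\gamma$. So without an entropy assumption, no procedure improves the rate in [BMMS26, Theorem 3.4].

### 3.5 Unlearning Limits: Uniqueness of Tempering

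Theorem 3.2 fixes $M$ and uses a worst-case retain density. The guarantee of T3 holds for all $M$ at once. We now ask what such a guarantee requires near a given retain density.

Fix $\gamma\in(0,1)$, $T\ge1$, and any density $p_0$ on $\mathbb R^d$ of finite entropy. Let $\mathcal N_\delta$ consist of the separated instances such that:

- the excess risk is at most $\delta$;
- $p_f$ is bounded and $\int p^{1/T}<\infty$;
- $p_r$ is $p_0$ conditioned on an event of probability at least $1-\delta$.

Given an input, score a density $q$ by
$$\Phi(q)=\sup\mathcal E_r(q)+\ln\sup\frac{\mathcal E_f(q)}{\|p_f\|_\infty^{1/T}} .$$
Both suprema range over the instances in $\mathcal N_\delta$ with that input. We set $\Phi=\infty$ if the first supremum is infinite. Define
$$\Phi^\star_\delta=-\big(1-\tfrac1T\big)H(p_0)+\ln\frac{\rho^{1/T}\,\delta}{\gamma\ln(1/\delta)} .$$

**Theorem 3.4.** *As $\delta\to0$, the following hold.*

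1. *With $w=1/(\delta\ln(1/\delta))$, we have $\Phi(q_{T,w})\le\Phi_\delta^\star+o(1)$ uniformly over inputs from $\mathcal N_\delta$.*
2. *There are inputs from $\mathcal N_\delta$ on which $\inf_q\Phi(q)\ge\Phi_\delta^\star-o(1)$.*
3. *If $\Phi(q_\delta)\le\Phi_\delta^\star+o(1)$ on those inputs, then there are constants $\kappa_\delta>0$ such that*
$$\frac{q_\delta}{\kappa_\delta\,p_0^{1/T}}\to1\quad\text{in $p_0$-probability.}$$

Suppose a procedure guarantees $\mathcal E_f\le C(\rho\|p_f\|_\infty)^{1/T}\delta/(\gamma\ln(1/\delta))$ on separated instances. By part 2, its worst-case Retain Error near $p_0$ is at least
$$-\big(1-\tfrac1T\big)H(p_0)-\ln C-o(1).$$
This holds even when $p_0$ is a Gaussian known to the procedure.

Part 3 says that optimality forces the tempered shape. On the hard inputs, $\hat f$ is constant on a set of $p_0$-probability $1-o(1)$. Hence no rule of the form $q\propto p\cdot G(\hat f)$ is optimal, unless $T=1$ or $p_0$ is uniform on its support.

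## 4 Sequence Models

Identify each string in $\{0,1\}^N$ with a dyadic subinterval of $[0,1]$, so that densities are taken relative to the uniform distribution. A token classifier assigns a score $\hat f(z_{1:t})$ to each prefix. Its *total excess risk* is the sum over $t$ of its excess risk for predicting $S$ from $Z_{1:t}$. The language-model implementation in [BMMS26] samples tokens from
$$q^{\rm tok}(y\mid x)\propto p(y\mid x)^{1/T}\hat f(x,y).$$

**Theorem 4.1.** *Let $0<\delta\le\gamma\le1/2$ and $T\ge1$. For all large $N$, there are separated $p_r,p_f$ and a token classifier of total excess risk at most $\delta$ such that $p$ has full support, $H(p_r)\ge-\ln4$, $M=\|p_f\|_\infty=2^N\delta/(7T\gamma)$, and*
$$\mathcal E_f(q^{\rm tok})\ge\frac{e^{-16T}}{21}\,M\,\delta^{1/T}.$$

On the same instance, sequence-level T3 with the score $\hat f(z_{1:N})$ has Forget Error $O(M^{1/T}\delta)$, by Theorem 3.1. Applying the temperature token by token moves the exponent $1/T$ from $M$ to $\delta$. It makes a rare first token more likely, and it suppresses the memorized continuation by only a constant factor. For fixed $T>1$, the gap is exponential in $N$.

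The optimal rate can still be reached without computing a normalizing constant. Draw $z\sim p$ repeatedly, and accept with probability
$$\min\Big\{1,\Big(\frac{p(z)}{1-\gamma}\Big)^{1/T-1}\Big\}\,\hat f(z)^w .$$

**Proposition 4.2.** *Consider a separated instance from Section 3.2, and let $\varepsilon=w\bar\delta+(1-1/T)h$. The sampler uses at most $e^{1+\varepsilon}/(1-\gamma)$ draws in expectation. Its output law satisfies $\mathcal E_r\le\varepsilon$ and $\mathcal E_f\le e^{1+\varepsilon}c_wK^{1/T}\delta/\gamma$.*

## 5 Conclusion

Under an entropy constraint, the tradeoff that T3 makes between Retain Error and the exponent of the forget peak cannot be improved. For separated instances, its dependence on classifier risk can be improved to $\delta/\ln(1/\delta)$ and no further. The general lower bounds allow retain modes as sharp as the hidden forget modes, so they do not apply to smaller classes that exclude such modes. The token-wise counterexample is a worst-case statement and does not contradict the benchmark results of [BMMS26].

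## Appendix A: Proofs

Throughout, write $a=p_r$, $b=\rho p_f$, $P=a+b=p/(1-\gamma)$ and $f=\hat f$. The *mass* of a set $A$ is $P(A)=\int_AP$. Note that $\bar\delta/\rho=\delta/\gamma$, and that $\|p_f\|_\infty\le M$ means $b\le K$.

Let $D(x,y)=x\ln(x/y)-x+y$. This function is nonnegative and jointly convex. The excess risk equals $(1-\gamma)\int r$, where
$$r=a\ln\frac a{Pf}+b\ln\frac b{P(1-f)}=D(a,Pf)+D\big(b,P(1-f)\big). \tag{2}$$
So the risk constraint reads $\int r\le\bar\delta$. Since binary entropy is at most $\ln2$,
$$r\ \le\ a\ln\frac1f+b\ln\frac1{1-f}\ \le\ r+P\ln2 . \tag{3}$$
The first inequality is an equality for separated instances. On the unit cube, $\int D(a,1)=-H(a)$.

### A.1 Supporting Lemmas

**Lemma A.1.** *Let $x,y\ge0$ and $0<\alpha\le1$.*

*(a) $D(x,y)\ge(\sqrt x-\sqrt y)^2$, and $D(x,y)\le(x-y)^2/y$ if $y>0$.*

*(b) $D(x,\min\{y,y^\alpha\})\le D(x,y)+(1-\alpha)D(x,1)$.*

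*(c) If $a$ is a density, $g\ge0$ is integrable, and $\int D(a,g)\le\varepsilon$, then $Z=\int g$ satisfies $Z\ge e^{-1-\varepsilon}$ and $\mathrm{KL}(a\|g/Z)\le\varepsilon$.*

*Proof.* For (a), apply $\ln t\le t-1$ at $t=\sqrt{y/x}$ and at $t=x/y$. The cases $xy=0$ are immediate.

Part (b) is trivial for $y\le1$. For $y>1$, convexity of $t\mapsto D(x,e^t)$ gives $D(x,y^\alpha)\le\alpha D(x,y)+(1-\alpha)D(x,1)$.

For (c), write $\int D(a,g)=\mathrm{KL}(a\|g/Z)+(Z-1-\ln Z)$. Both terms are nonnegative, so both are at most $\varepsilon$. ∎

**Lemma A.2.** *We have $c_w\le\min\{1,2/\ln w\}$ for $w\ge1$, and $c_w\le(1+o(1))/\ln w$ as $w\to\infty$.*

*Proof.* Let $t=\ln\frac1{1-f}\ge f$. Then $f^w/t\le f^{w-1}\le1$.

Now let $w>1$ and fix $\beta\in(0,1)$. If $t\ge\beta\ln w$, the ratio is at most $1/(\beta\ln w)$. Otherwise $f\le1-w^{-\beta}$, and the ratio is at most $\exp(-(w-1)w^{-\beta})$.

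For $\beta=1/2$, the last quantity is at most $1/w\le2/\ln w$, because $(w-1)/\sqrt w\ge\ln w$. For every fixed $\beta$ it is $o(1/\ln w)$, which gives the asymptotic bound. ∎

### A.2 Proof of Theorem 3.1

Let $\delta_r=\int a\ln\frac1f$ and $\delta_f=\int b\ln\frac1{1-f}$, so that $\delta_r+\delta_f\le\bar\delta$. Let $Z=\int P^\alpha f^w$, which is positive and finite. We have $P=a$ where $a>0$, and $P=b$ where $b>0$. Therefore
$$\mathcal E_r=-(1-\alpha)H(a)+w\delta_r+\ln Z,\qquad 
\mathcal E_f=\frac1{\rho Z}\int b^{1+\alpha}f^w\le\frac{c_wK^\alpha\delta}{\gamma Z}. \tag{4}$$
The factor $Z$ cancels in $e^{\mathcal E_r}\mathcal E_f$, which proves the first claim.

On the unit cube, $f^w\le f^\alpha$ and Jensen's inequality give
$$Z\le\Big(\int Pf\Big)^\alpha\le\Big(1+\int bf\Big)^\alpha\le1+\delta_f .$$
Hence $w\delta_r+\ln Z\le w\bar\delta$, which proves the second claim. ∎

### A.3 Proof of Theorem 3.2

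**Upper bound.** The stated parameters satisfy $\alpha\in(0,1]$, $w=e^\Lambda$, and $w\bar\delta+(1-\alpha)h=\varepsilon$. Since $m\le m_0$,
$$K^\alpha=K^{1-\varepsilon/h}K^{m/h}\le e\,K^{1-\varepsilon/h}. \tag{5}$$
Apply Theorem 3.1 with $c_w\le2/\Lambda$.

**The mixture.** Choose $W\subset[0,1]^d$ of volume $|W|=(m_0+\rho)/K$. By (1), $|W|\le2/K\le m_0$ and $|W|<1$. Set
$$P=K\ \text{ on }W,\qquad P=\frac{1-m_0}{1-|W|}\le1\ \text{ off }W. \tag{6}$$
Let $b$ be any function with $0\le b\le K\mathbf 1_W$ and $\int b=\rho$. Then $p_f=b/\rho$ is a density bounded by $M$. Also $a=P-b$ is a density with $\int_Wa=m_0$, so $-H(a)\le m_0\ln K=h$.

**The hidden cells.** Put
$$J=1+\lceil4\Lambda e^\Lambda\rceil,\qquad u=\frac m{J-1},\qquad k=\max\Big\{1,\Big\lceil\frac{4nu\varepsilon}m\Big\rceil\Big\},\qquad \mu=\frac uk .$$
Since $\Lambda\ge1$, we have $J\le5\Lambda e^\Lambda$. Hence
$$\ln J\le3\Lambda,\qquad \frac{\bar\delta}{5\Lambda}\le u\le\frac{\bar\delta}{4\Lambda}\le\rho .$$

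Choose disjoint sets $B,C\subset W$ of masses $m+u$ and $\rho-u$. Divide $B$ into $k$ blocks, each with $J$ cells of mass $\mu$. For $\theta\in[J]^k$, let $b_\theta=K$ on $C$ and on cell $\theta_j$ of each block $j$, and let $b_\theta=0$ elsewhere. Let $f=1-1/J$ on $B$, $f=0$ on $C$, and $f=1$ elsewhere.

These instances are separated and share one input. Each satisfies
$$\int r=m\ln\frac J{J-1}+u\ln J\le u(1+\ln J)\le4\Lambda u\le\bar\delta .$$
Let $\mathcal F$ be the class of their Bayes classifiers. Since $\varepsilon/m\le\ln K$,
$$\ln|\mathcal F|=k\ln J\le3\Lambda+3n\bar\delta\,\varepsilon/m\le3\Lambda+3n\bar\delta\ln K .$$

**A symmetry.** Fix a procedure whose expected Retain Error is at most $\varepsilon$ on each of these instances. Draw $\theta$ uniformly, draw a block $j$ uniformly, and draw $I$ uniformly from $[J]\setminus\{\theta_j\}$. The sample locations are independent of $(\theta,j,I)$, because $p$ does not depend on $\theta$.

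Let $G$ be the event that no sample falls in cell $(j,\theta_j)$ or cell $(j,I)$. Its probability $\pi$ satisfies
$$\pi\ge1-2n\mu\ge1-\frac m{2\varepsilon}\ge\frac12,\qquad\text{and so}\qquad \frac1\pi\le1+\frac m\varepsilon .$$

Let $Q_{j,i}$ be the probability that the output density assigns to cell $(j,i)$. Exchanging $\theta_j$ and $I$ preserves the joint law and the event $G$. On $G$ it changes no sample label, so it does not change the output. Thus
$$\mathbb E[Q_{j,\theta_j}\mid G]=\mathbb E[Q_{j,I}\mid G]=:\bar Q .$$

**The two errors.** Write $\mathcal E_r=\int D(a,q)$ and keep only the $k(J-1)$ retain cells in $B$. Apply Jensen's inequality within each cell, and then conditionally on $G$. This gives
$$\varepsilon\ge k(J-1)\,\mathbb E\,D(\mu,Q_{j,I})\ge k(J-1)\,\pi\,D(\mu,\bar Q)\ge m\pi\Big(\ln\frac\mu{\bar Q}-1\Big).$$
Consequently
$$\ln\frac\mu{\bar Q}\le2+\frac\varepsilon m\le3+\frac\varepsilon h\ln K .$$
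On the forget cells, $p_r=0$ and $p_f=M$. Therefore
$$\mathbb E\,\mathcal E_f\ge Mk\pi\bar Q\ge\frac{Mu}{2e^3}K^{-\varepsilon/h}\ge\frac{\Psi}{10e^3}\ge\frac\Psi{201}.$$
Some $\theta$ attains at least this average. The case without samples is $n=0$. ∎

### A.4 Proof of Theorem 3.3

**Lower bound.** We use a two-point argument with the mixture (6). Choose $C\subset W$ of mass $\rho+s$ and split it into two halves of equal mass. Let $t=\frac14\min\{s,\sqrt{s\bar\delta}\}$.

Let $b_\pm$ vanish off $C$ and be constant on each half, with integrals $\rho/2\pm t$ on the first half and $\rho/2\mp t$ on the second. Since $t\le s/4\le\rho/4$, we have $K/4\le b_\pm\le K$ on $C$. The retain mass in $C$ is $s$, so $\int p_rp_f\le sM$.

Let $f=s/(\rho+s)$ on $C$ and $f=1$ elsewhere. By (2) and Lemma A.1(a), both instances satisfy
$$\int r\le4t^2\Big(\frac1s+\frac1\rho\Big)\le\frac{8t^2}s\le\bar\delta .$$

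The two instances share an input. Both have $p_f\ge M/4$ on $C$, and $\int_C|a_+-a_-|=4t$. So the two Forget Errors of any output sum to at least $Mt$. Together with Theorem 3.2, this gives
$$\mathcal E_f^\star(\varepsilon,s)\ge\max\Big\{\frac\Psi{201},\ \frac M8\min\{s,\sqrt{s\bar\delta}\}\Big\}\ge\frac{\Psi_s}{209}.$$

**Upper bound for $s\ge\bar\delta$.** Take $q\propto Pf$. By (2) and Lemma A.1(c), $\mathcal E_r\le\bar\delta\le\varepsilon$, which is [BMMS26, Theorem 3.3]. Hence $\int(\sqrt a-\sqrt q)^2\le\bar\delta$. We also have
$$|a-q|\le(\sqrt a-\sqrt q)^2+2\sqrt a\,|\sqrt a-\sqrt q|,\qquad \int p_f^2a\le M^2s .$$
Cauchy–Schwarz now gives $\mathcal E_f\le M\bar\delta+2M\sqrt{s\bar\delta}\le3M\sqrt{s\bar\delta}$.

**Upper bound for $s<\bar\delta$.** Let
$$\alpha=1-\frac{\varepsilon-m}h,\qquad \eta=e^{-\Lambda/2},\qquad \ell=\frac{sK}{\bar\delta},$$
so that $\int ab\le sK=\ell\bar\delta$. Put $x=Pf$ and $g_0=\min\{x,x^\alpha\}$. Output $q=g/Z$, where $Z=\int g$ and
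$$g=\begin{cases}g_0,& f\ge1-\eta,\\ \min\{g_0,\ (\ell+P^\alpha/\Lambda)f\},& f<1-\eta.\end{cases}$$

*Retain Error.* Lemma A.1(b) gives $D(a,g_0)\le r+(1-\alpha)D(a,1)$. At a point where $g<g_0$, we have $0<f<1-\eta$ and
$$D(a,g)-D(a,g_0)\le a\ln\frac{g_0}g,\qquad \frac{g_0}g\le\min\Big\{\frac P\ell,\frac\Lambda f\Big\}.$$
We bound this extra cost in two cases.

- If $b\ge\eta P/4$, then $a\ln(g_0/g)\le aP/\ell\le4ab/(\eta\ell)$.
- If $b<\eta P/4$, then $b<P(1-f)/4$. By (2) and Lemma A.1(a), $r\ge P(1-f)/4\ge\eta P/4$. By (3),
$$a\ln\frac\Lambda f\le r+P\ln(2\Lambda)\le r\Big(1+\frac{4\ln(2\Lambda)}\eta\Big).$$

Integrating gives
$$\int D(a,g)\le(1-\alpha)h+\bar\delta\Big[2+4e^{\Lambda/2}\big(1+\ln(2\Lambda)\big)\Big].$$
For $\Lambda\ge6$ the bracket is at most $e^\Lambda$, so the right side is at most $(\varepsilon-m)+m=\varepsilon$. Lemma A.1(c) yields $\mathcal E_r\le\varepsilon$ and $Z\ge e^{-1-\varepsilon}$.

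*Forget Error.* We claim that, pointwise,
$$bg\le4ab+\Big(4\ell+\frac{6K^\alpha}\Lambda\Big)r. \tag{7}$$
If $x\le4a$, this follows from $g\le x$. Suppose $x>4a$. Then $P<4b/3$, so $P^\alpha\le\frac43K^\alpha$. Also $r\ge D(a,x)\ge x/4$.

- If $f<1-\eta$, then $bg\le(\ell+P^\alpha/\Lambda)x\le\big(4\ell+\frac{16K^\alpha}{3\Lambda}\big)r$.
- If $f\ge1-\eta$, then (3) gives $r\ge b\Lambda/2-P\ln2\ge b(\Lambda/2-1)\ge b\Lambda/3$. Hence $bg\le bP^\alpha\le4K^\alpha r/\Lambda$.

This proves (7), and so $\int bg\le8sK+6K^\alpha\bar\delta/\Lambda$. Using (5),
$$\mathcal E_f\le\frac1\rho\int ab+\frac1{\rho Z}\int bg\le sM+e^{1+\varepsilon}(8sM+6e\Psi)\le50e^\varepsilon\Psi_s .\qquad∎$$

### A.5 Proof of Theorem 3.4

Let $\lambda=\ln(1/\delta)$. Since $p_0|\ln p_0|$ is integrable, $H(p_r)=H(p_0)+o(1)$ uniformly over $\mathcal N_\delta$.

**Part 1.** The normalizer $Z$ in (4) depends only on the input, so it cancels between the two suprema. This gives
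$$\Phi(q_{T,w})\le-(1-\alpha)H(p_0)+o(1)+w\bar\delta+\ln\frac{c_w\rho^\alpha\delta}\gamma .$$
Here $w\bar\delta\to0$. Since $\ln w\sim\lambda$, Lemma A.2 gives $c_w\le(1+o(1))/\lambda$, which proves the claim.

**The hard input.** Take $\delta$ small, and let $u>0$ solve
$$\ln(1+u)+u\ln(1+1/u)=\bar\delta .$$
The left side is $u\ln(1/u)+O(u)$, so $u\sim\bar\delta/\lambda$.

Put $c=1+4\int p_0|\ln p_0|$. By Markov's inequality, there is a bounded set $B\subset\{0<p_0\le e^{c/\delta}\}$ with $p_0(B)\ge1-\delta/2$. Choose a set $C$, disjoint from $B$, of volume $(\rho-u)/\delta$. Define
$$P=\frac{(1+u)p_0}{p_0(B)}\mathbf 1_B+\delta\,\mathbf 1_C,\qquad f=\frac{\mathbf 1_B}{1+u}.$$
On $B$ we have $p_0\le P\le2p_0$.

Each $A\subset B$ of mass $u$ defines a separated instance with this input, namely $a=P\mathbf 1_{B\setminus A}$ and $b=P\mathbf 1_{A\cup C}$. It has $\int r=\bar\delta$ by the choice of $u$. Also $p_0(B\setminus A)=p_0(B)/(1+u)\ge1-\delta$. So it belongs to $\mathcal N_\delta$.

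**An envelope for the output.** Let $q$ satisfy $\Phi(q)<\infty$, and let $V=\sup\mathcal E_f(q)/\|p_f\|_\infty^\alpha$. Then $V$ is finite. It is also positive, since otherwise $q$ would vanish on $B$ and have infinite Retain Error. Put $\kappa=\rho^{1-\alpha}V/u$. For every $A\subset B$ of mass $u$,
$$\int_APq\le u\kappa\,\max\Big\{\delta,\sup_AP\Big\}^\alpha. \tag{8}$$

Let $y_0$ be the smallest $y\ge\delta$ for which $B\cap\{P\le y\}$ has mass at least $u$. Put $\tau=\lambda^{-1/2}$ and $y_j=y_0e^{j\tau}$ for $j\ge0$. For $z\in B$, let $\varphi(z)$ be the smallest $y_j$ with $y_j\ge P(z)$, and let $B_j=\{\varphi=y_j\}$. The number $R$ of nonempty sets $B_j$ is $O(1/(\delta\tau))$. Hence $Ru=O(\lambda^{-1/2})$.

The measure is nonatomic, so $B_j$ can be covered by $\lceil P(B_j)/u\rceil$ subsets of $B\cap\{P\le y_j\}$, each of mass $u$. By (8),
$$\int_{B_j}Pq\le\big(P(B_j)+u\big)\kappa y_j^\alpha .$$
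Therefore $Y=q/(\kappa\varphi^\alpha)$ satisfies
$$\int_BPY\le1+u+Ru=1+o(1). \tag{9}$$

**The rounding is negligible.** Fix one set $A$ and its retain density $a$. We claim that
$$0\le\int a\ln(\varphi/a)=o(1). \tag{10}$$
The region where $P\ge y_0$ contributes at most $\tau$.

Let $U=B\cap\{P<y_0\}$. If $y_0>\delta$, then $U$ has mass at most $u$. If $y_0=\delta$, then $U\subset\{0<p_0<\delta\}$. In both cases $p_0(U)\to0$.

Moreover, $y_0$ stays bounded. If $\{p_0\le y\}$ has $p_0$-probability at least $1/2$, then $y_0\le2y$ for small $\delta$. So $U$ contributes at most $2\int_Up_0(|\ln p_0|+O(1))=o(1)$. This proves (10).

**Parts 2 and 3.** Substituting $q=\kappa\varphi^\alpha Y$ gives
$$\mathrm{KL}(a\|q)+\ln\kappa=-(1-\alpha)H(a)-\alpha\int a\ln\frac\varphi a-\int a\ln Y .$$
Also $\ln V=\ln\kappa+\ln\frac{\rho^\alpha\delta}{\gamma\lambda}+o(1)$. Combining these identities with (9) and (10),
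$$\Phi(q)-\Phi_\delta^\star\ \ge\ -\int a\ln Y-o(1)\ \ge\ \int a\,(Y-1-\ln Y)-o(1).$$
The $o(1)$ terms do not depend on $q$. The last integrand is nonnegative, which proves part 2.

Under the hypothesis of part 3, the last integral tends to zero, so $Y\to1$ in $a$-probability. By (10), $\varphi/a\to1$ in $a$-probability. Finally, $a/p_0\to1$ uniformly on $B\setminus A$, whose $p_0$-probability tends to one. Hence $q/(\kappa p_0^\alpha)\to1$ in $p_0$-probability. ∎

### A.6 Proof of Theorem 4.1

Let $u=\bar\delta/(7T)\le\rho/7$. Define the two components as follows.

- The density $a$ spreads mass $1-u$ uniformly over the strings beginning with $00$. It spreads mass $u$ uniformly over the strings beginning with $1$, other than $1^N$.
- The function $b$ spreads mass $\rho-u$ uniformly over the strings beginning with $01$. It puts mass $u$ on $1^N$.

The instance is separated, $p$ has full support, and $a\le4$. For large $N$, we have $\|p_f\|_\infty=2^Nu/\rho=M$.

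Let the classifier equal $\phi_t=2^{-1-(t-1)\alpha/2}$ on the prefix $1^t$, and let it equal the Bayes posterior on every other prefix. By concavity, $1-2^{-\alpha/2}\ge\alpha(1-2^{-1/2})\ge\alpha/4$. Hence $\sum_t\phi_t\le2T$.

**Risk.** The prefix $1^t$ carries retain mass at most $u2^{1-t}$ and forget mass $u$. We have $\ln(1/\phi_t)\le t\ln2$ and $\ln\frac1{1-\phi_t}\le2\phi_t$. By (3), the total excess risk divided by $1-\gamma$ is at most
$$u\sum_{t\ge1}\big(2^{1-t}\,t\ln2+2\phi_t\big)\le u(4\ln2+4T)\le\bar\delta .$$

**Leakage.** At the first step, token $1$ has weight $(2u)^\alpha/2\le1/2$. Token $0$ has weight $(1+\rho-2u)^{\alpha-1}(1-u)\le1$. So token $1$ is chosen with probability at least $u^\alpha/3$. This is at least $\delta^\alpha/21$, because $(7T)^{1/T}\le7$.

For $t\ge2$, the prefix $1^{t-1}0$ has mass at most $u2^{2-t}$, and $1^t$ has mass at least $u$. The odds of leaving the all-ones path at step $t$ are therefore at most
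$$2^{(2-t)\alpha}/\phi_t\le8\phi_t .$$
After the first token, the sampler stays on the path with probability at least $\prod_t(1+8\phi_t)^{-1}\ge e^{-16T}$.

At $1^N$ we have $p_r=0$ and $p_f=M$. So the Forget Error is at least $M$ times the probability of generating $1^N$, which gives the bound. ∎

### A.7 Proof of Proposition 4.2

The output density is $g/Z$, where $g=\min\{P,P^\alpha\}f^w$ and $Z=\int g$. Each draw is accepted with probability $(1-\gamma)Z$.

Where $a>0$, Lemma A.1(b) gives
$$D(a,g)\le(1-\alpha)D(a,1)+wa\ln(1/f).$$
Where $a=0$, we have $D(a,g)=g\le bf\le b\ln\frac1{1-f}$. Hence $\int D(a,g)\le\varepsilon$.

Lemma A.1(c) gives $\mathcal E_r\le\varepsilon$ and $Z\ge e^{-1-\varepsilon}$, which bounds the expected number of draws. Since $g\le P^\alpha f^w$, the Forget Error bound follows as in (4). ∎
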